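# On the Price of Balanced Clusters in Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered adaptive federated learning divides $N$ clients into $K$ clusters of equal size and runs gossip averaging inside each one. Its analysis assumes that every cluster mixes quickly. We ask whether a well-connected network always admits such a division, and determine how much connectivity must be lost. Every network with a constant spectral gap can be partitioned into $K$ clusters of nearly equal size, each with gap $\Omega(1/\log^2K)$ on its own links, provided $N/K\gtrsim\log K$. The bound is independent of $N$ and of the degrees, and it extends to prescribed unequal sizes. It is optimal for $N/K\ge\log^2K$: on random regular networks, no balanced clustering and no choice of mixing weights does better. In graph-theoretic terms, this is an approximate Győri–Lovász theorem in which expansion replaces connectivity. As a consequence, the clustered method attains linear speedup in the total number of sampled clients on every such network.

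## 1 Introduction

Federated learning trains a shared model on data held by many clients (McMahan et al., 2017). Adaptive server optimizers are widely used for this purpose (Reddi et al., 2021), but heterogeneous data slow them down when few clients participate. Wang & Chen (2024) address this with AFGA, which re-samples the computing clients at every local step and lets neighbors average their models. Their clustered variant, CAFGA, confines the averaging to $K$ disjoint clusters of $n=N/K$ clients each.

The guarantee for CAFGA depends on $\rho_{\max}$, the worst mixing parameter of a cluster, and the clustering itself is left unspecified. In their ring experiments, smaller clusters mix faster. On a fixed physical network, however, clustering also discards every link between clusters. Under independent random assignment, a client with $d$ neighbors loses all of them with probability $(1-1/K)^d$, and one isolated client makes $\rho_{\max}=1$. This leads to our question:

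*If the whole network mixes quickly, can it be divided into $K$ balanced clusters that all mix quickly, and at what cost?*

The question is nontrivial even for two clusters in a network of degree three, because every client must be placed and the bound must not deteriorate as $N$ grows. Our contributions are as follows.

- We prove that every network with a constant gap has a partition into clusters of approximately prescribed sizes, all of them expanders. For $K$ balanced clusters, $1-\rho_{\max}=\Omega(1/\log^2K)$.
- We prove a matching bound $O(1/\log^2K)$. It holds for all mixing weights, even when the original mixing parameter is an arbitrarily small constant.
- We deduce that, with enough local steps, CAFGA on these clusters converges at rate $\mathcal O(1/\sqrt{R\mathcal IM})$. Here $R$ is the number of rounds, $\mathcal I$ the number of local steps, and $M$ the total number of sampled clients.

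## 2 Related Work

**Federated learning with gossip.** Guo et al. (2022), Wang & Chen (2024) and Rodio et al. (2025) analyze gossip within given clusters. Zheng et al. (2026) optimize clusters that must contain a spanning star. We study which intra-cluster gaps are attainable when the sizes are prescribed.

**Partitioning into expanders.** The closest spectral result is due to Oveis Gharan & Trevisan (2014). They partition a graph into fewer than $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$, where $\lambda_k$ is the $k$-th normalized Laplacian eigenvalue. Their theorem, like expander decomposition (Saranurak & Wang, 2019; Bansal et al., 2026), may leave an expander in one piece. We must cut it.

Győri (1978) and Lovász (1977) partition a $K$-connected graph into $K$ connected parts of prescribed sizes, with no guarantee of expansion. Frieze & Molloy (1999) split the edges of a sufficiently strong expander into spanning expanders. Chekuri & Chuzhoy (2013) find vertex-disjoint subgraphs of large treewidth, with losses polylogarithmic in the original treewidth. We know of no earlier vertex partition of arbitrary expanders with prescribed sizes and expansion independent of $N$.

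**Tools.** Several ingredients are borrowed:

- Sparsification by repeated halving follows Marcus et al. (2015) and Nitzan et al. (2016).
- The pruning lemma is a variant of arguments of Oveis Gharan & Trevisan (2014) and Saranurak & Wang (2019).
- Independent rounding of a flow to a forest comes from Chen et al. (2006).
- Extracting branching trees from expansion is in the spirit of Benjamini & Schramm (1997).

The main new step is a repair of the rounded forest that removes the dependence on $N$.

## 3 Proposed Method

### 3.1 Preliminaries

The objective is $f=\frac1N\sum_if_i$, with $f\ge f_*$. The clients are the vertices of an undirected network $\mathcal G$. A *gossip matrix* on a set $S$ is a doubly stochastic matrix whose off-diagonal support consists of links inside $S$. Its mixing parameter is $\rho=\|W-\mathbf1\mathbf1^\top/|S|\|_2$, and its *gap* is $1-\rho$.

**Clustered AFGA.** Let the clusters $\mathcal V_k$ carry gossip matrices $W_k$ with parameters $\rho_k$. Put $\rho_{\max}=\max_k\rho_k$, $n=N/K$ and $M=Km$.

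In round $r$, all clients start from $x_r$. In each of $\mathcal I$ local steps, a fresh uniform $m$-subset of each cluster takes a stochastic gradient step of size $\eta_l|\mathcal V_k|/n$. The whole cluster then applies $W_k$.

The server samples an independent uniform $m$-subset of each cluster and averages its model differences. It combines these averages with weights $|\mathcal V_k|/N$ to obtain $\Delta_r$. Starting from zero moments, with $\beta_1,\beta_2\in[0,1)$ and $\epsilon_0>0$, it applies AMSGrad:

$$\begin{aligned}
\boldsymbol m_r&=\beta_1\boldsymbol m_{r-1}+(1-\beta_1)\Delta_r,& \boldsymbol v_r&=\beta_2\boldsymbol v_{r-1}+(1-\beta_2)\Delta_r^2,\\
\hat{\boldsymbol v}_r&=\max(\hat{\boldsymbol v}_{r-1},\boldsymbol v_r),& x_{r+1}&=x_r+\eta\,\boldsymbol m_r/\sqrt{\hat{\boldsymbol v}_r+\epsilon_0}.
\end{aligned}$$

For equal sizes this is CAFGA. The size-dependent factors correct for imbalance.

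### 3.2 Balanced Clustering by Growing and Repairing Cores

Let $\Lambda$ be of order $\log K$.

---
**Algorithm 1** Balanced clustering

1. Pass to a spanning expander of bounded degree.
2. Reserve an expanding subgraph within bounded distance of every client.
3. Outside the reserve, build $K$ disjoint *cores*, each of size $\Theta(n)$ and expansion $\Omega(1/\Lambda)$.
4. Route one unit of flow from every other client to the cores, giving each core the amount it needs to reach its target size.
5. Let each of these clients choose one outgoing link, with probability proportional to its flow. Assign it to the core that its trajectory reaches.
6. Detach the overloaded parts of this forest and connect them to the first core by branching paths.
---

**Growth.** A core resembles a bounded-degree expander whose edges have been stretched to length $\Lambda$. Each stretch can carry $O(\Lambda)$ additional clients at a constant-factor cost in expansion. The random forest gives every cluster the correct expected size, and its loads have exponential tails.

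**Repair.** The largest load can still grow with $N$, but only a $K^{-C}$ fraction of clients lie in overloaded regions. We give each such client two outgoing paths and at most one incoming path. Load is halved at every branching, so it cannot accumulate. The reserve ensures that these paths need not cross another core.

## 4 Spectral Analysis

**Assumption 4.1** (Spectral gap). The network has a gossip matrix with $\rho\le1-\gamma$, where $\gamma>0$.

This is Assumption 4.5 of Wang & Chen (2024). It requires neither symmetric weights nor bounded degrees.

**Theorem 4.2** (Clusters of prescribed sizes). *Under Assumption 4.1, there are $c,C>0$, depending only on $\gamma$, with the following property. Let $K\ge2$, let $n_1+\dots+n_K=N$ with $n_*=\min_kn_k>0$, and let $0<\varepsilon\le1/2$. Put*

$$\Lambda=\log\frac{N}{\varepsilon n_*}$$

*and suppose $n_*\ge C\varepsilon^{-2}\Lambda$. Then there is a partition $\mathcal V_1,\dots,\mathcal V_K$ such that, for every $k$:*

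1. *$\big||\mathcal V_k|-n_k\big|\le\varepsilon n_k$;*
2. *$\mathcal G[\mathcal V_k]$ has a spanning subgraph with degrees at most $C$ and edge expansion at least $c/\Lambda$;*
3. *$\mathcal V_k$ has a symmetric gossip matrix with $1-\rho_k\ge c/\Lambda^2$.*

**Theorem 4.3** (Optimality). *For every $\rho_0>0$ there are $d$ and $C$ such that, for all large even $N$, some $d$-regular network has a gossip matrix with $\rho\le\rho_0$ and the following property. For every $K\ge2$ and every set $S$ with $\max(2,\log^2K)\le|S|\le2N/K$, every gossip matrix on $S$ has gap at most $C/\log^2K$.*

**Corollary 4.4.** *Fix $\gamma\in(0,1)$. Let $N$ be even, $K\ge2$ and $N/K\ge C(\gamma)\log^2K$. Consider partitions into $K$ clusters with sizes in $[n/2,3n/2]$. In the worst case over networks satisfying Assumption 4.1, the best attainable value of $1-\rho_{\max}$ is $\Theta(1/\log^2K)$.*

This follows from Theorem 4.2 with $\varepsilon=1/2$, and from Theorem 4.3 applied to the largest cluster.

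*Remark* 4.5. For large clusters, a tolerance such as $\varepsilon=K^{-10}$ changes only the constant in the gap. Exact equality of sizes is impossible in general. Attach a pendant client to every vertex of a bounded-degree expander. The gap remains constant, but in any partition into connected clusters of size at least two, every size is even.

## 5 Convergence Analysis

We use the optimization assumptions of Wang & Chen (2024).

**Assumption 5.1.** Each $f_i$ is $L$-smooth. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$ and norm at most $G$. Moreover, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

**Theorem 5.2.** *Under Assumption 5.1, suppose $m\le|\mathcal V_k|\le2n$ for all $k$, $\rho_{\max}<1$, and*

$$\mathcal I\ge\max\Big\{\frac{N}{M(1-\rho_{\max})},\ \frac1{(1-\rho_{\max})^2}\Big\}.$$

*Take $\eta_l=1/(\mathcal I\sqrt R)$ and $\eta=N\sqrt{\epsilon_0\mathcal I/M}$. There is an absolute constant $C$ such that, for $R\ge CL^2\mathcal IM$,*

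$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(x_r)\|^2\le C\,\frac{f(x_1)-f_*+L(\sigma^2+\sigma_g^2)}{\sqrt{R\mathcal IM}}+\mathcal O\Big(\frac1R\Big).$$

*The last term hides parameters other than $R$.*

**Corollary 5.3.** *Suppose also that Assumption 4.1 holds, $K\ge2$, $n\ge C(\gamma)\log K$ and $m\le n/2$. The balanced clusters of Theorem 4.2, with $\varepsilon=1/2$, give this rate whenever*

$$\mathcal I\ge C(\gamma)\Big(\frac NM\log^2K+\log^4K\Big).$$

*Remark* 5.4. Theorem D.3 of Wang & Chen (2024) has leading order $1/\sqrt{R\mathcal Im}$, which is larger by $\sqrt K$. It requires $\rho_{\max}\le m/(m+n)\le1/2$. On the networks of Theorem 4.3, no balanced clustering meets that requirement when $K$ is large and $n\ge\log^2K$. The proof of Theorem 5.2 is a standard variance calculation; the substance of the corollary is that suitable clusters exist.

## 6 Conclusions and Future Works

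A network with a constant gap can always be divided into $K$ balanced, rapidly mixing clusters, and the worst-case loss in the gap is of order $\log^2K$.

We have not optimized the dependence on $\gamma$, so the theorem is not informative for rings and other families whose gap vanishes. The construction also uses existential steps, and we do not claim a polynomial-time or distributed implementation. Both questions remain open here.

## A Preliminaries

Write $e(S,T)$ for the number of edges between disjoint sets. A graph has *expansion $h$* if $e(S,S^c)\ge h\min(|S|,|S^c|)$ for all $S$. It is a *$(d,h)$-expander* if its degrees are also at most $d$. We take $h\le1$.

In Appendices A, B and E, an *expander* has parameters depending only on $\gamma$. The same holds for $c$, $C$ and implied constants, which may change between occurrences.

A *$\Lambda$-core* is a vertex set $X$, partitioned into *groups* of size $O(\Lambda)$, with the following property: for every $S\subseteq X$, one of $S$ and $X\setminus S$ meets only $O(e(S,X\setminus S))$ groups.

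We use three elementary facts about graphs of degree at most $d$.

**(F1)** *A connected graph with at least $s$ vertices splits into connected pieces with sizes in $[s,(d+1)s]$.*

Repeatedly remove a minimal rooted subtree with at least $s$ vertices from a spanning tree. Merge the remainder into an adjacent piece.

**(F2)** *Let $X\subseteq Y$, where $X$ induces an expander. If $e(S,Y\setminus S)\ge c|S|$ for all $S\subseteq Y\setminus X$, then $Y$ induces an expander.*

Take a cut of $Y$ with $e$ edges, and a side $S$ with $|S\cap X|\le|X|/2$. Then $|S\cap X|=O(e)$ and $c|S\setminus X|\le e+d|S\cap X|$.

**(F3)** *Let $X\subseteq Y$ be a $\Lambda$-core and let $B\ge\Lambda$. Suppose one unit from each vertex of $Y\setminus X$ can be routed inside $Y$ to $X$, with at most $B$ on each edge and at most $B$ ending in each group. Then $Y$ has expansion $\Omega(1/B)$.*

Take a cut with $e$ edges, and a side $S$ meeting $O(e)$ groups. Then $|S\cap X|=O(\Lambda e)$. Flow from $S\setminus X$ either crosses the cut or ends in those groups, so $|S\setminus X|=O(Be)$.

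## B Proof of Theorem 4.2

By Lemma E.1, we may work in a spanning expander $\Gamma\subseteq\mathcal G$ of degree at most $d$. Note that $\Lambda\ge\log4$ and $K\le e^\Lambda$.

### B.1 Building the cores

Take the reserve $F$ of Lemma E.6. A breadth-first forest from $F$ splits $\Gamma-F$ into connected *cells* of bounded size, each with an edge to $F$.

We construct disjoint cores $X_1,\dots,X_K$, each a union of cells. To construct $X_k$, apply Lemma E.2 in $\Gamma-F$ to the union of the earlier cores. This leaves an expander on at least $N/2$ vertices, with parameters independent of $k$. Apply Lemma E.4 there, with $\delta=\delta_0n_k/N$ and parameter $\Lambda+\log(1/\delta_0)$. Enlarge the resulting core to the union of the cells it meets.

Put each added vertex in the group of an old vertex of its cell. A cut with $e$ edges splits at most $e$ cells, so the core property is preserved.

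The size of $X_k$ lies between $c\delta_0n_k$ and $C\delta_0n_k$, with $c,C$ independent of $\delta_0$. Fix $\delta_0$ small enough that Lemma E.2 always applies and $|X_k|\le n_k/2$. Each $X_k$ is now a $\Lambda$-core of size $\Theta(n_k)$.

Let $H=\Gamma-\bigcup_kX_k$, so $|H|\ge N/2$. It consists of $F$ and the unused cells. For $S\subseteq H\setminus F$, each cell meeting $S$ supplies an edge from $S$ to $H\setminus S$. Thus $H$ is an expander by (F2).

For each cell of a core, choose one edge to $F$ and call it a *port*. The core $X_k$ has $\Omega(n_k)$ ports, and each group has $O(\Lambda)$. Hence there is a set $Q\subseteq H$ of size $\Omega(n_1/\Lambda)$ whose vertices are joined by ports to distinct groups of $X_1$. In particular, $\log(2|H|/|Q|)=O(\Lambda)$.

### B.2 Growing a random forest

Give every vertex of $H$ supply one. Spread demand $n_k-|X_k|$ evenly over the ports of $X_k$. Total supply equals total demand, and both are bounded at each vertex. By expansion of $H$ and max-flow min-cut, some flow through $H$ and the ports meets these demands with bounded edge loads. Cancel its directed cycles.

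For $v\in H$, let $\varphi(v)$ be its outflow, which is one plus its inflow. For a core vertex, let $\varphi(v)$ be its inflow. All these values are at most a constant $b\ge1$.

Each $v\in H$ independently chooses an outgoing arc, with probability proportional to its flow. Following the choices gives a trajectory ending in a core. The *basin* $\mathcal B(J)$ consists of the vertices of $H$ whose trajectories, including their starting points, meet $J$. Write $\varphi(J)=\sum_{v\in J}\varphi(v)$.

**Claim.** If $J$ consists of core vertices and $|t|\le1/(2b)$, or if $J\subseteq H$ and $0\le t\le1/(2b)$, then

$$\mathbb E\exp\big((t-b^2t^2)|\mathcal B(J)|\big)\le\exp(t\varphi(J)).\tag{1}$$

*Proof.* Reveal the choices in $H\setminus J$, treating each vertex after its out-neighbors. Let $\xi_u$ indicate that $u\in\mathcal B(J)$. Its conditional mean $q_u$ is the fraction of its outflow that enters $J\cup\mathcal B(J)$.

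The inflows of the vertices of $J\cup\mathcal B(J)$ sum to $\varphi(J)+\sum_u\varphi(u)\xi_u-|\mathcal B(J)|$. The vertices of $H\setminus J$ contribute $\sum_u\varphi(u)q_u$ to this sum. Therefore

$$|\mathcal B(J)|\le\varphi(J)+\sum_{u\in H\setminus J}\varphi(u)(\xi_u-q_u),\tag{2}$$

with equality when $J$ consists of core vertices.

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

$$\mathbb E\big[e^{t\varphi(u)(\xi_u-q_u)-b^2t^2\xi_u}\mid\text{past}\big]\le e^{-t\varphi(u)q_u}\big(1+t\varphi(u)q_u\big)\le1.$$

Iterating this bound and using (2) and $\sum_u\xi_u\le|\mathcal B(J)|$ proves the claim. ∎

**Sizes.** We have $\varphi(X_k)=n_k-|X_k|$. Markov's inequality and (1), with $t=\pm\varepsilon/(8b^2)$, show that

$$\big||X_k|+|\mathcal B(X_k)|-n_k\big|\le\varepsilon n_k/2\quad\text{for all }k,\tag{3}$$

except with probability $2K\exp(-\varepsilon^2n_*/(32b^2))\le1/4$.

**Overloads.** Let $A$ be a large constant, and put $\ell=\lceil C_0A\Lambda\rceil$, where $C_0$ is the constant of Lemma E.5 for $H$. A *test set* is either a group or the vertex set of a walk in $H$ with at most $\ell$ edges. There are at most $2N(d+1)^\ell$ test sets, each of size $O(\ell)$.

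Taking $t=1/(2b^2)$ in (1) gives $\mathbb E\,e^{|\mathcal B(J)|/(4b^2)}\le e^{|J|}$. Hence

$$\mathbb E\big[|\mathcal B(J)|\,\mathbf 1\{|\mathcal B(J)|>T\}\big]\le8b^2e^{|J|-T/(8b^2)}.$$

Call a test set *heavy* if its basin has more than $T=C_1\ell$ vertices, and *light* otherwise. Let $D$ be the union of the basins of heavy test sets. For a large constant $C_1$, independent of $A$, we have $\mathbb E|D|\le e^{-\ell}|H|/4$. Fix an outcome that satisfies both (3) and $|D|\le e^{-\ell}|H|$.

### B.3 Repairing the forest

Apply Lemma E.5 to $H$, $Q$ and $D$, with parameter $A\Lambda$. It gives a set $\Omega\supseteq D$ with $|\Omega|\le e^{-A\Lambda}N$, and two *connectors* of length at most $\ell$ from each vertex of $\Omega$.

Let $Y$ be the basin of the union of the connectors, so $\Omega\subseteq Y$. Every vertex of $Y\setminus\Omega$ is in the basin of a light connector, since heavy basins lie in $D$. For $A$ sufficiently large,

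$$|Y|\le(2T+1)|\Omega|\le\tfrac12e^{-\Lambda}N=\tfrac12\varepsilon n_*.$$

Define

$$\mathcal V_1=X_1\cup\mathcal B(X_1)\cup Y,\qquad \mathcal V_k=X_k\cup(\mathcal B(X_k)\setminus Y)\quad(k\ge2).$$

These sets partition the clients, and (3) gives assertion 1.

For assertion 2 we verify (F3) in three steps.

1. A vertex of $H\setminus Y$ sends its unit along its trajectory. The trajectory avoids $Y$, because $Y$ is a basin. It ends in a light group, because $D\subseteq Y$. These units place at most $T$ on any edge or group.
2. A vertex of $Y\setminus\Omega$ follows its trajectory to a light connector, and then follows that connector back to its start. This route stays in $Y$. The tail of any forest edge used here lies in a light basin, so the edge carries at most $T$ units along trajectories. Each connector also carries at most $T$.
3. Each vertex of $\Omega$ now holds at most $2T+1$ units, including its own. Lemma E.5 routes them to $Q$ with $O(T)$ on each edge and endpoint. They then cross the ports into distinct groups of $X_1$.

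Each edge is traversed boundedly many times by connectors, and $T=O(\Lambda)$. Thus (F3) gives expansion $h'=\Omega(1/\Lambda)$ in every cluster.

Finally, let $\mathcal L_k$ be the Laplacian of $\Gamma[\mathcal V_k]$ and set $W_k=I-\mathcal L_k/(2d)$. This is a positive semidefinite gossip matrix. Cheeger's inequality $\lambda_2(\mathcal L_k)\ge h'^2/(2d)$ gives assertion 3. ∎

## C Proof of Theorem 4.3

Take a uniformly random $d$-regular graph. By Friedman (2008), with probability tending to one, all its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+1$. For large $d$, its normalized adjacency matrix therefore has $\rho\le\rho_0$. Constants in this section depend on $d$.

**Small sets are sparse.** Fix a set of size $s\le N/8$, and expose the partners of its half-edges in the configuration model. Each exposure is internal with conditional probability at most $2s/N$. So the set spans at least $t$ edges with probability at most $2^{ds}(2s/N)^t$.

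Put $\zeta=C/\log(N/(2s))$, and let $t$ be the least integer exceeding $(1+\zeta)s$. Then $t-s\ge(1+\zeta s)/2$. For large $C$, a union bound over sets of size $s$ gives

$$(eN/s)^s\,2^{ds}(2s/N)^t\le2^{-s}\sqrt{2s/N}.$$

The sum over $s$ tends to zero, while the probability of a simple graph stays bounded below. We may thus fix a graph with $\rho\le\rho_0$ in which, for all $K\ge16$,

$$|E(S)|-|S|\le C|S|/\log K\qquad\text{whenever }|S|\le2N/K.\tag{4}$$

**Sparse sets mix slowly.** We may assume that $K$ is large, by adjusting the constant in the theorem. For a gossip matrix $W$ on $S$ and $z\perp\mathbf1$,

$$(1-\rho)\|z\|^2\le z^\top(I-W)z\le\sum_{ij\in E(S)}(z_i-z_j)^2.$$

It suffices to bound the second Laplacian eigenvalue of the induced graph, which we may assume is connected. Put $x=|E(S)|-|S|$.

If $x\le0$, the graph is a tree with at most one extra edge. Some tree edge separates two sets of size $\Omega(|S|)$, and the corresponding cut has at most two edges. The eigenvalue is then $O(1/|S|)=O(1/\log^2K)$.

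If $x\ge1$, repeatedly delete leaves. The remaining graph still has excess $x$, so by (4) it has $\Omega(x\log K)$ edges. Suppressing its degree-two vertices leaves at most $2x$ vertices and $3x$ edges. It therefore contains a path of $t=\Omega(\log K)$ vertices that have degree two in it.

Place two tent functions of slope one on disjoint halves of this path. Extend them by zero to the rest of the remaining graph, and constantly along the deleted trees. They have disjoint supports, energy $O(t)$ and squared norm $\Omega(t^3)$. A nonzero combination is orthogonal to $\mathbf1$ and has Rayleigh quotient $O(1/t^2)$. ∎

## D Proof of Theorem 5.2

Here $C$ is absolute, and $\mathcal O(\cdot)$ hides parameters other than $R$. Put $p=M/N$, $\bar\gamma=1-\rho_{\max}$ and $W=\bigoplus_kW_k$. Let $\Pi$ average within clusters. Condition on the history before round $r$.

For $i\in\mathcal V_k$, let $\omega_{t,i}=|\mathcal V_k|/m$ if $i$ computes at step $t$, and zero otherwise. Let $a_i=|\mathcal V_k|/(Nm)$ if $i$ reports, and zero otherwise. Set $a_t^\top=a^\top W^{\mathcal I-t}$. With $g_{t,i}$ the local stochastic gradient,

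$$\Delta_r=-\eta_lp\mathcal I\,u_r,\qquad u_r=\frac1{\mathcal I}\sum_{t=0}^{\mathcal I-1}\sum_ia_{t,i}\,\omega_{t,i}\,g_{t,i}.$$

Sampling without replacement gives

$$\mathbb E\omega_t=\mathbf1,\quad \operatorname{Cov}(\omega_t)\preceq\frac2pI,\quad \mathbb E\omega_{t,i}^2\le\frac2p,\quad \mathbb Ea=\frac{\mathbf1}N,\quad \operatorname{Cov}(a)\preceq\frac{2(I-\Pi)}{NM}.$$

Consequently,

$$\sum_t\mathbb Ea_{t,i}^2\le\frac{\mathcal I}{N^2}+\frac2{NM\bar\gamma}\le\frac{3\mathcal I}{N^2}.$$

Each $a_t$ is a probability vector, so $\|u_r\|\le2G/p$. Every local model stays within $2G/\sqrt R$ of $x_r$, so $\mathbb Eu_r=\nabla f(x_r)+\mathcal O(R^{-1/2})$.

**Second moment.** Up to a drift term $\mathcal O(R^{-1/2})$, the vector $u_r$ is the sum of three terms.

- The term $\mathcal I^{-1}\sum_{t,i}a_{t,i}\nabla f_i(x_r)$ has mean $\nabla f(x_r)$. The matrix $(I-\Pi)\sum_{j=1}^{\mathcal I}W^j$ annihilates constants and has norm at most $1/\bar\gamma$. Hence the variance is at most $2\sigma_g^2/(M\mathcal I^2\bar\gamma^2)\le2\sigma_g^2/(M\mathcal I)$.
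- The re-sampling term $\mathcal I^{-1}\sum_{t,i}a_{t,i}(\omega_{t,i}-1)\nabla f_i(x_r)$ has second moment at most $6(\sigma_g^2+\|\nabla f(x_r)\|^2)/(M\mathcal I)$.
- The gradient noise is a sum of orthogonal martingale differences, with second moment at most $6\sigma^2/(M\mathcal I)$.

Thus

$$\mathbb E\|u_r\|^2\le C\Big(\|\nabla f(x_r)\|^2+\frac{\sigma^2+\sigma_g^2}{M\mathcal I}\Big)+\mathcal O(1/R).\tag{5}$$

**Descent.** Let $\alpha=\sqrt{\mathcal IM/R}$, $\bar u_0=0$ and $\bar u_r=\beta_1\bar u_{r-1}+(1-\beta_1)u_r$. The entries of $\hat{\boldsymbol v}_r$ are $\mathcal O(1/R)$, so $x_{r+1}=x_r-\alpha\bar u_r+\mathcal O(\alpha/R)$.

The usual auxiliary sequence $z_r=x_r-\frac{\alpha\beta_1}{1-\beta_1}\bar u_{r-1}$ satisfies

$$z_1=x_1,\qquad z_r-x_r=\mathcal O(R^{-1/2}),\qquad z_{r+1}=z_r-\alpha u_r+\mathcal O(\alpha/R).$$

Smoothness, Young's inequality and $\|\nabla f\|\le G$ give

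$$\mathbb Ef(z_{r+1})\le\mathbb Ef(z_r)-\frac\alpha2\mathbb E\|\nabla f(x_r)\|^2+L\alpha^2\mathbb E\|u_r\|^2+\mathcal O(\alpha/R).$$

Insert (5). The condition on $R$ lets us absorb its gradient term. Summing over $r$ and dividing by $\alpha R/4$ completes the proof. ∎

## E Supporting Lemmas

**Lemma E.1** (Sparsification). *Under Assumption 4.1, $\mathcal G$ contains a spanning expander.*

*Proof.* The Laplacian $I-(W+W^\top)/2$ has spectrum in $[\gamma,2]$ on $\mathbf1^\perp$. Multiply its edge weights by a large number and round down. This gives a multigraph whose Laplacian $\mathcal L$ has spectrum in $[a,b]$ on $\mathbf1^\perp$, where $a\ge144$ and $b/a\le4/\gamma$.

We use Corollary 1.5 of Marcus et al. (2015): if $\sum_ev_ev_e^\top=I$ and $\|v_e\|^2\le\delta$, the vectors split into two classes whose sums of outer products each have norm at most $(2^{-1/2}+\sqrt\delta)^2$.

Apply it on $\mathbf1^\perp$ to the vectors $\mathcal L^{-1/2}(e_i-e_j)$, with $\delta=2/a$. Either class has Laplacian spectrum in

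$$\big[\tfrac a2(1-6/\sqrt a),\ \tfrac b2(1+6/\sqrt a)\big].$$

Repeat while $a\ge144$. The successive values of $1/\sqrt a$ have a bounded geometric sum, so $b/a$ grows by at most an absolute factor. We finish with $36\le a<144$ and $b=O(1/\gamma)$. Degrees and multiplicities are at most $b$, so the underlying simple graph has expansion at least $a/(2b)$. ∎

In the remaining lemmas, $\Gamma$ is any $(d,h)$-expander, $N$ is its number of vertices, and constants depend only on $d$ and $h$.

**Lemma E.2** (Pruning). *If $|Z|\le hN/(12d)$, there is $F\supseteq Z$ with $|F|\le N/4$ such that $\Gamma-F$ has expansion $h/2$. Moreover, $e(S,F\setminus S)\ge h|S|/2$ for all $S\subseteq F\setminus Z$.*

*Proof.* Minimize $e(F,F^c)$ subject to $F\supseteq Z$ and $|F|\le3N/4$. Then $h|F|/3\le e(F,F^c)\le d|Z|$, so $|F|\le N/4$.

For $S\subseteq F^c$ with $|S|\le|F^c|/2$, comparison with $F\cup S$ gives $e(S,F^c\setminus S)\ge e(S,F)$. For $S\subseteq F\setminus Z$, comparison with $F\setminus S$ gives $e(S,F\setminus S)\ge e(S,F^c)$. In each case the two quantities sum to at least $h|S|$. ∎

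**Lemma E.3** (Short routing). *Let $Q\ne\emptyset$ and $\kappa=N/|Q|$. There are paths $P_v$ from every vertex $v$ to $Q$ such that each vertex lies on $O(\kappa)$ paths. For every $\theta\in(0,1/2]$, all but $\theta N$ of them have length $O(\log(\kappa/\theta))$.*

*Proof.* Put $B=\lceil4\kappa/h\rceil$ and give each vertex supply one. Replace each edge by two arcs of capacity $B$ and cost one. Join each vertex of $Q$ to a sink by an arc of capacity $B$ and cost zero.

If $|S\cap Q|\le|Q|/2$, then $|S^c|\ge N/(2\kappa)$, and hence

$$B\,e(S,S^c)\ge2|S|.\tag{6}$$

Otherwise the sink arcs from $S$ have capacity at least $N$. The flow problem is therefore feasible.

Take an integral minimum-cost flow and optimal dual potentials $\pi$, with value zero at the sink. The potential drops by at least the cost along used arcs, and by at most the cost along unsaturated arcs. Thus the flow decomposes into paths $P_v$ of length at most $\pi(v)$, and each vertex lies on at most $1+dB$ of them.

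For $t\ge0$, let $S_t=\{\pi>t\}$. Sink arcs from $S_t$ are saturated, so $|S_t\cap Q|\le N/B\le|Q|/2$. No flow enters $S_t$, so by (6) at most half of the arcs from $S_t$ to $S_t^c$ are saturated. The tail of an unsaturated one has potential at most $t+1$. Consequently,

$$|S_t\setminus S_{t+1}|\ge\frac h{2d}\min(|S_t|,|S_t^c|).$$

Since $|S_0^c|\ge N/(2\kappa)$, we reach $|S_t|\le\theta N$ at some $t=O(\log(\kappa/\theta))$. ∎

**Lemma E.4** (One core). *If $0<\delta\le1/2$, $\Lambda\ge\log(1/\delta)$ and $\delta N\ge C\Lambda$, then $\Gamma$ contains a $\Lambda$-core of size $\Theta(\delta N)$.*

*Proof.* Let $s=\lceil A\Lambda\rceil$, with $A$ chosen below. From the partition in (F1), select $\nu=\lfloor\delta N/((d+1)s)\rfloor\ge1$ pieces. Their union $Q$ has size $\Theta(\delta N)$.

Apply Lemma E.3, and note that $\kappa\le N/(\nu s)$. Let $\mu(j)$ be the fraction of paths ending in piece $j$, so $\mu(j)=O(1/\nu)$. Until $A$ is chosen, implied constants are independent of it.

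Take $\theta=h/(6d)$. Call an edge $uv$ *short* if $P_u$ and $P_v$ both satisfy the resulting length bound $O(\Lambda)$. All but $hN/6$ edges are short, and at least $N/3$ are short. The *route* $P_u\cup uv\cup P_v$ joins two end pieces, possibly equal.

Call a set $J$ of pieces *balanced* if $1/3\le\mu(J)\le2/3$. By expansion, at least $hN/6$ short edges have routes joining $J$ to its complement. This is a fraction at least $\beta=h/(3d)$ of the short edges.

Sample $\lceil24/\beta\rceil\nu$ short edges independently and uniformly. By a Chernoff bound, every balanced cut is crossed by at least $12\nu$ sampled routes, except with probability $2^\nu e^{-3\nu}<1/4$.

Delete every route that shares an edge with another route. Also delete every route that shares an end piece with more than $A$ others. A fixed edge lies on the routes of $O(\kappa)$ short edges, so a given route is deleted for the first reason with probability $O(\nu\Lambda\kappa/N)=O(1/A)$. The second probability is also $O(1/A)$, by $\mu(j)=O(1/\nu)$ and Markov's inequality.

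Choose $A$ so that at most $\nu$ deletions are expected. Some outcome then gives a bounded-degree multigraph on the pieces, with edge-disjoint routes, in which every balanced cut has at least $10\nu$ edges.

Start with the set $U$ of all pieces. While $\mu(U)>2/3$, remove any $J\subseteq U$ that has $\mu(J)\le\mu(U)/2$ and fewer than $|J|$ routes to $U\setminus J$. If $\mu(U)$ ever fell to at most $2/3$, then $U$ would be balanced and its cut would have fewer than $\nu$ edges, a contradiction. The process therefore ends with $|U|=\Omega(\nu)$. In every split of $U$, one side now has size at most the number of crossing routes.

Let $X$ be the union of the pieces in $U$ and the routes between them. Then $|X|=\Theta(\delta N)$. Let $\Gamma_j$ consist of piece $j$ and its incident routes. It is connected and has $O(\Lambda)$ vertices, and each edge lies in at most three of these subgraphs. Form groups by assigning each vertex of $X$ to one $\Gamma_j$ containing it.

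Consider a cut $(S,X\setminus S)$ with $e$ edges. It splits at most $3e$ of the $\Gamma_j$. Put $J=\{j:\Gamma_j\subseteq S\}$. Every route from $J$ to $U\setminus J$ ends at a split $\Gamma_j$, so there are $O(e)$ such routes. Either $|J|=O(e)$, and $S$ meets at most $|J|+3e$ groups, or $|U\setminus J|=O(e)$, and $X\setminus S$ meets $O(e)$ groups. ∎

**Lemma E.5** (Branching connectors). *There is $C_0\ge1$ with the following property. Let $Q\ne\emptyset$, $\Lambda\ge\log(2N/|Q|)$ and $|D|\le e^{-C_0\Lambda}N$. Then there is $\Omega\supseteq D$ with $|\Omega|\le e^{-\Lambda}N$, and two walks, called connectors, starting at each vertex of $\Omega$, such that:*

1. *each connector has length at most $C_0\Lambda$, and each edge is traversed $O(1)$ times in total;*
2. *any supplies of at most $B$ per vertex of $\Omega$ can be routed along the connectors to $Q$, with at most $B$ on each connector and at most $B$ ending at each vertex of $Q$.*

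*Proof.* Apply Lemma E.3 with $\theta=e^{-A\Lambda}$, for a large constant $A$. We will take $C_0\ge A$. Let $\Omega$ consist of $D$ and the vertices whose paths exceed the length bound $O(A\Lambda)$. Then $|\Omega|\le2\theta N\le e^{-\Lambda}N$.

For $v\notin\Omega$, the path $P_v$ meets at most $\tau=O(A\Lambda e^\Lambda)$ other paths. Choose an integer $t=O(\Lambda+\log A)$ with $2^t\ge2\tau$.

By expansion, there is a constant $r$ such that the $r$-neighborhood of every set of size at most $N/4$ is at least twice as large as the set. The $r(t+1)$-neighborhood $\Omega^+$ of $\Omega$ has size at most

$$2e^{-A\Lambda}e^{O(\Lambda+\log A)}N\le N/4$$

for large $A$. Fix such an $A$. By Hall's theorem, we can assign each vertex of $\Omega^+$ two distinct *children* within distance $r$, so that no vertex has two parents.

Fix $x\in\Omega$ and a child $y$ of $x$. Examine the descendants of $y$ in generations $0,\dots,t$. If one lies in $\Omega$, choose such a descendant of least generation. The line of descent from $x$ to it defines an *internal* connector. Otherwise $y$ has $2^t$ distinct descendants in generation $t$, all outside $\Omega$. Call them its *candidates*.

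Any vertex after the start of one of these lines determines $x$, $y$ and its own generation: follow parents until the first proper ancestor in $\Omega$. It follows that the candidate sets are disjoint and that each vertex of $\Omega$ ends at most one internal connector. It also follows that, once one line is chosen for each pair $(x,y)$, no parent–child step is used twice.

Join two candidates if their paths $P_v$ intersect. Haxell (2001) proves that a graph of maximum degree at most $\tau$, partitioned into classes of size at least $2\tau$, has an independent transversal. We can thus choose one candidate from each set so that their paths are vertex-disjoint. The line of descent to a chosen candidate $v$, followed by $P_v$, defines a *terminal* connector.

Realize each parent–child step by a path of length at most $r$. An edge is within distance $r$ of boundedly many children, which gives assertion 1 for a suitable $C_0$.

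For assertion 2, let each vertex of $\Omega$ split its supply and incoming flow equally between its two connectors. Each vertex has at most one incoming internal connector. The resulting linear system is therefore a contraction with factor $1/2$ in the maximum norm, and its nonnegative solution has totals at most $2B$. Every connector carries at most $B$. By conservation, all supply leaves through terminal connectors, whose endpoints in $Q$ are distinct. ∎

**Lemma E.6** (Reserve). *If $N\ge C$, there is a set $F$ with $|F|\le N/4$ such that $\Gamma[F]$ and $\Gamma-F$ are expanders and every vertex is within bounded distance of $F$.*

*Proof.* Apply Lemma E.4 with a small constant $\delta$ to obtain a core $X$ with $\Omega(N)\le|X|\le hN/(24d)$.

Choose a large constant $\Lambda$. By (F1), partition $\Gamma$ into connected pieces of bounded size, each with at least $e^{C_0\Lambda}$ vertices. Let $D$ contain one vertex from each piece, and apply Lemma E.5 with $Q=X$.

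Let $Z$ be the union of $X$ and the connectors. The connectors cover $O(\Lambda e^{-\Lambda}N)$ vertices, so $|Z|\le hN/(12d)$ for large $\Lambda$.

Each vertex of $Z\setminus X$ can send one unit back along a connector to $\Omega$, and from there to $X$, with bounded loads. Thus $Z$ induces an expander by (F3). Take $F\supseteq Z$ from Lemma E.2. Then $\Gamma-F$ is an expander, and $\Gamma[F]$ is an expander by (F2). Since $F\supseteq D$, every vertex is within bounded distance of $F$. ∎
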